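# Explore just enough: Optimal regret tails for non-stochastic bandits, with and without a horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret guarantees for $K$-armed non-stochastic bandits that hold at all confidence levels at once. The Exp3-IX algorithm has such a guarantee, of the form $\alpha\sqrt{KT\log K}+\beta\sqrt{KT/\log K}\,\log(1/\delta)$. For large $K$, we determine exactly which pairs $(\alpha,\beta)$ are possible against adaptive environments, both when the horizon $T$ is known and when it is not. Not knowing the horizon costs exactly a factor of two in $\beta$. In particular, the anytime constants $(4,2)$ of Exp3-IX improve to $(1/\sqrt2,1/\sqrt2)$, and this pair is Pareto optimal. For a known horizon, we also show that bounds with a nonlinear dependence on $\log(1/\delta)$ gain nothing. Finally, for every $K\ge2$, we prove a law of the iterated logarithm for the optimal regret, with constant $\sqrt{(K-1)/2}$.

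## 1 Introduction

In the non-stochastic bandit problem of Auer et al. [2], a learner faces $K\ge2$ arms. In round $t$, the environment fixes losses $\ell_{t,i}\in[0,1]$ for $i\in[K]$. The learner draws an arm $I_t$ from a distribution $p_t$ and sees only $\ell_{t,I_t}$. The environment may be randomized and *adaptive*: $\ell_t$ can depend on everything that happened before round $t$. The *regret* is
$$R_T=\sum_{t=1}^T\ell_{t,I_t}-\min_{i\in[K]}\sum_{t=1}^T\ell_{t,i}.$$

We are interested in the whole upper tail of $R_T$. The main theorem of Neu [10] shows that one algorithm, Exp3-IX, guarantees for every $\delta$ that
$$R_T\le\alpha\sqrt{KT\log K}+\beta\sqrt{\frac{KT}{\log K}}\,\log\frac1\delta\qquad\text{with probability at least }1-\delta,\tag{1}$$
up to lower-order terms. Its constants are $(\alpha,\beta)=(2\sqrt2,\sqrt2)$ when $T$ is known and $(4,2)$ when it is not. Lattimore and Szepesvári [8, Theorem 12.1] sharpen the first pair to $(2\sqrt2,1/\sqrt2)$.

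Later work explains the shape of (1). Gerchinovitz and Lattimore [4] showed that a learner that is not told $\delta$ cannot have a smaller power of $\log(1/\delta)$. The factor $\sqrt{\log K}$ can be removed against oblivious environments [1], but Bacchiocchi, Cesari and Colomboni [3] recently proved it necessary against adaptive ones. For stochastic bandits, Simchi-Levi, Zheng and Zhu [11] found that knowing the horizon does not affect the order of the worst-case tail exponent. These results leave open how $\alpha$ trades against $\beta$, and whether the horizon matters for this trade-off.

We answer both questions. Call $(\alpha,\beta)\in(0,\infty)^2$ *attainable* if, for every $\varepsilon>0$ and all large enough $K$, some learner satisfies (1) with constants $(\alpha+\varepsilon,\beta+\varepsilon)$ for all large enough $T$, all $\delta\in(0,1)$ and all environments. The learner is never told $\delta$. It is *anytime* if it is not told $T$ either. Define
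$$F(\beta)=\min_{0<b\le\beta}\Big(b+\frac1{8b}\Big).$$
Our main result, Theorem 3, says that **$(\alpha,\beta)$ is attainable with a known horizon if and only if $\alpha\ge F(\beta)$, and by an anytime learner if and only if $\alpha\ge F(\beta/2)$.**

Two further results go beyond the form (1). Theorem 4 shows that, for a known horizon, a one-parameter family of algorithms asymptotically matches every valid tail bound, whatever its dependence on $\delta$. Theorem 5 shows that the best possible almost-sure value of $\limsup_t R_t/\sqrt{t\log\log t}$ is $\sqrt{(K-1)/2}$ for each $K$. That an iterated logarithm is needed was known already for two experts with full information [5].

Section 2 introduces our loss estimates. Section 3 gives the algorithm and its guarantees, and Section 4 gives the matching lower bounds. Throughout, $C$ is an absolute constant that may change from line to line.

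## 2 Implicit exploration and balanced estimates

Let $\mathcal F_{t-1}$ contain everything determined before $I_t$ is drawn, including $\ell_t$. Write $\mathbb I_{t,i}=\mathbb I\{I_t=i\}$ and $q_{t,i}=1-p_{t,i}$.

High-probability analyses usually bias the importance-weighted estimates so that $\exp\big(\lambda\sum_t(\tilde\ell_{t,i}-\ell_{t,i})\big)$ is a supermartingale. Exp3.P [2] uses a bonus proportional to $1/p_{t,i}$. Implicit exploration [7, 10] uses $\ell_{t,i}\mathbb I_{t,i}/(p_{t,i}+\lambda/2)$, and this bias costs up to $\lambda/2$ per arm and round.

A Gaussian approximation suggests a cost of only $\lambda q_{t,i}/8$ if the losses are first centered at $1/2$, as in the reduced-variance estimates of Zimmert and Seldin [12]. However, poor arms are drawn with probability of order $\lambda$, where this approximation fails. We recover the Gaussian cost by moving the center until the losses $0$ and $1$ give the same exponential moment.

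For $p\in(0,1)$ and $\lambda\in(0,1]$, put $q=1-p$, $h=\lambda/p$, and
$$S(x)=\log\frac{\sinh(x/2)}{x/2},\qquad c(p,\lambda)=\frac12+\frac{S(qh)-S(ph)}h.$$
Since $1/y\le\coth y\le1/y+y/3$ for $y>0$, we have $0\le S'(x)\le x/12$ for $x>0$. Hence
$$|c(p,\lambda)-1/2|\le h/24.\tag{2}$$

Let $\lambda_{t,i}\in(0,1]$ be parameters computed from the observations before round $t$. Call arm $i$ *active* in round $t$ if $p_{t,i}\ge\lambda_{t,i}/10$. With $c_{t,i}=c(p_{t,i},\lambda_{t,i})$, the *balanced* estimates are
$$\tilde\ell_{t,i}=\begin{cases}c_{t,i}+\dfrac{(\ell_{t,i}-c_{t,i})\mathbb I_{t,i}}{p_{t,i}}-\dfrac{\lambda_{t,i}q_{t,i}}{8p_{t,i}}&\text{if $i$ is active},\\[2mm]-1/8&\text{otherwise}.\end{cases}\tag{3}$$

## 3 High-probability regret bounds via balanced estimates

We begin with a concentration result for (3). It allows random, arm-dependent parameters. It also contains a negative term, which the anytime analysis needs.

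**Lemma 1.** *There is an absolute constant $C_0\ge1$ for which the following holds, with $w_{t,i}=q_{t,i}/(p_{t,i}+C_0\lambda_{t,i})$. Fix an arm $i$ and $\mu>0$. With probability at least $1-\delta$, every $t$ with $\min_{s\le t}\lambda_{s,i}\ge\mu$ satisfies*
$$\sum_{s=1}^t(\tilde\ell_{s,i}-\ell_{s,i})\le\frac{\log(1/\delta)}\mu-\frac18\sum_{s=1}^t(\lambda_{s,i}-\mu)w_{s,i}.$$

We pass the estimates to the INF forecaster [1, 12], whose own regret is only $O(\sqrt{KT})$. No uniform exploration is mixed in.

> **Algorithm 1: Balanced INF.** Let $\Psi(x)=2\sqrt K-2\sum_i\sqrt{x_i}$ and $\eta_t=1/(9\sqrt{t+K})$. For $t=1,2,\dots$:
> 1. Let $p_t$ minimize $\sum_{s<t}\langle x,\tilde\ell_s\rangle+\Psi(x)/\eta_t$ over the probability simplex.
> 2. Choose $\lambda_{t,i}\in[1/(t+K),1]$ for every arm, as specified below.
> 3. Draw $I_t\sim p_t$, observe its loss, and compute (3).

The *bias cost* of round $t$ is $b_t=\frac18\sum_i\lambda_{t,i}q_{t,i}$.

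**Lemma 2.** *Fix $\varepsilon\in(0,1]$. With probability at least $1-2\delta$, for all $t$ and $i$,*
$$\sum_{s=1}^t(\ell_{s,I_s}-\tilde\ell_{s,i})\le(1+\varepsilon)\sum_{s=1}^tb_s+21\sqrt{K(t+K)}+\frac5\varepsilon\log\frac1\delta .$$

All lemmas are proved in the Appendix. Table 1 shows the resulting constants at the point where $\alpha$ is smallest.

| Setting | Exp3-IX | Balanced INF | All attainable pairs |
|---|---|---|---|
| Known horizon | $(2\sqrt2,\ 1/\sqrt2)$ [8, 10] | $(1/\sqrt2,\ 1/\sqrt8)$ | $\alpha\ge F(\beta)$ |
| Anytime | $(4,\ 2)$ [10] | $(1/\sqrt2,\ 1/\sqrt2)$ | $\alpha\ge F(\beta/2)$ |

*Table 1: The constants $(\alpha,\beta)$ in (1).*

### 3.1 Known horizon

Here a common, deterministic parameter is enough.

**Theorem 1.** *Fix $\lambda\in(0,1]$ and set $\lambda_{t,i}=\max\{\lambda,1/(t+K)\}$. For all $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$,*
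$$R_T\le(1+\varepsilon)\frac{\lambda(K-1)T}8+\frac{\log(3K/\delta)}\lambda+22\sqrt{K(T+K)}+\frac5\varepsilon\log\frac3\delta .$$

*Proof.* Apply Lemma 1 to each arm with $\mu=\lambda$ and confidence parameter $\delta/(3K)$. Apply Lemma 2 with $\delta/3$. It remains to note that
$$8\sum_{t\le T}b_t\le(K-1)\big(\lambda T+\log(1+T/K)\big)\le\lambda(K-1)T+\sqrt{KT}.\qquad\square$$

### 3.2 Unknown horizon

With a deterministic schedule $\lambda_t\propto t^{-1/2}$, the bias cost in this argument doubles, so the best leading constant grows by $\sqrt2$. We avoid this loss by giving each arm its own clock, which advances by a bounded substitute for the variance factor $q_{t,i}/p_{t,i}$. Arm-dependent adaptive rates were used for a different purpose by Lee et al. [9].

The schedule has parameters $\Lambda\ge1$, $\kappa\in[1,K]$ and $\omega\in\{0,1\}$. The parameter $\kappa$ selects a point on the trade-off curve, and $\omega=1$ makes the bound uniform in time. Define
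$$u(q)=\frac q{\big(\sqrt\kappa-\sqrt{(\kappa-1)q}\big)^2},\qquad V_0=8\Lambda K^2,\qquad V_{t,i}=V_0+\sum_{s=1}^tu(q_{s,i}),$$
$$L(v)=\Lambda+\omega\log\log\frac{ev}{V_0},\qquad\lambda(v)=\sqrt{\frac{8L(v)}v},\qquad\lambda_{t,i}=\lambda(V_{t,i}).$$

The function $u$ is convex on $[0,1]$, because it is a series in $q,q^{3/2},q^2,\dots$ with nonnegative coefficients. It also satisfies
$$u(q)\le4\kappa q\qquad\text{and}\qquad u(q)\le\frac q{1-q}.\tag{4}$$
These follow from $\sqrt\kappa-\sqrt{\kappa-1}\ge1/(2\sqrt\kappa)$ and $\sqrt{1-q}+\sqrt{(\kappa-1)q}\le\sqrt\kappa$, respectively.

For $v\ge V_0$ we have $0\le vL'(v)\le1\le L(v)$. Thus $\lambda(v)$ is nonincreasing, starting from $\lambda(V_0)=1/K$. As $V_{t,i}\le V_0+4\kappa t$,
$$L(V_{t,i})\le L_t:=\Lambda+\omega\log\log(e+et),\qquad\frac1{\lambda_{t,i}}\le H_t:=\sqrt{K^2+\frac{\kappa t}{2\Lambda}}\le t+K.$$
So the schedule is allowed in Algorithm 1. Finally, put
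$$\rho=\sqrt{\kappa K}-\sqrt{(\kappa-1)(K-1)}.$$
By Cauchy–Schwarz $\rho\ge1$, with equality for $\kappa=K$.

**Lemma 3.** *For all $t$, $i$ and $\varepsilon\in(0,1]$, the following hold surely:*
$$\sum_{s=1}^tb_s\le\rho\sqrt{\frac{(K-1)tL_t}2}+KL_t,\tag{5}$$
$$\frac18\sum_{s=1}^t(\lambda_{s,i}-\lambda_{t,i})w_{s,i}\ge(1-2\varepsilon)\frac{L(V_{t,i})}{\lambda_{t,i}}-4H_t-\frac{CKL_t}\varepsilon.\tag{6}$$

Inequality (6) says that the extra bias of the early rounds pays for the union bound over the arms.

**Theorem 2.** *Fix $\varepsilon,\delta\in(0,1)$, neither of which is used by the algorithm. Consider the inequality*
$$R_t\le(1+\varepsilon)\left[\rho\sqrt{\frac{(K-1)tL_t}2}+\sqrt{\frac{\kappa t}{2\Lambda}}\Big(\log\frac K\delta-\Lambda\Big)_+\right]+\frac C\varepsilon\Big(\sqrt{Kt}+KL_t+K\log\frac K\delta\Big).$$

*(a) If $\omega=0$, then for each $t$ it holds with probability at least $1-\delta$.*

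*(b) If $\omega=1$, then with probability at least $1-\delta$ it holds for all $t$ simultaneously.*

For example, take $K\ge3$, $\omega=0$, $\kappa=K$ and $\Lambda=\log K$. The bracket becomes
$$\sqrt{\frac{(K-1)t\log K}2}+\sqrt{\frac{Kt}{2\log K}}\,\log\frac1\delta.$$

*Proof.* We use a geometric grid, as is customary for time-uniform concentration [6]. Let $\mu_j=K^{-1}(1+\varepsilon)^{-j}$ for $j\ge1$, and let $\pi_j\ge0$ be deterministic weights with sum at most one. Apply Lemma 1 to every arm and every $\mu_j$ of positive weight, with confidence parameter $\delta\pi_j/(3K)$. All these bounds hold together with probability at least $1-\delta/3$.

Given $t$ and $i$, write $V=V_{t,i}$, $L=L(V)$ and $G=L/\lambda_{t,i}$. Let $j\ge1$ be the first index with $\mu_j\le\lambda_{t,i}$. Then $1/\mu_j\le(1+\varepsilon)/\lambda_{t,i}\le2H_t$. By (6),
$$\sum_{s\le t}(\tilde\ell_{s,i}-\ell_{s,i})\le\frac{\log(K/\delta)+\log(3/\pi_j)}{\mu_j}-(1-2\varepsilon)G+4H_t+\frac{CKL_t}\varepsilon.\tag{7}$$
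In each case we choose the weights so that
$$\frac{\log(3/\pi_j)}{\mu_j}\le\frac{(1+\varepsilon)(L-\Lambda)}{\mu_j}+\frac{CH_t}\varepsilon.\tag{8}$$

In case (a), $t$ is fixed. Put $y_j=1/(2H_t\mu_j)$ and $\pi_j=(\varepsilon y_j/2)\,\mathbb I\{y_j\le1\}$. This geometric sequence has sum at most one. The left side of (8) equals $2H_ty_j\log(6/(\varepsilon y_j))$, which is at most $12H_t/\varepsilon$.

In case (b), put $\pi_j=(\varepsilon/2)j^{-1-\varepsilon}$, which does not depend on $t$. The selected index satisfies $(1+\varepsilon)^{j-1}\le1/(K\lambda_{t,i})\le\sqrt{V/V_0}$. Hence $j\le\log(eV/V_0)/\varepsilon=e^{L-\Lambda}/\varepsilon$. This gives $\log(3/\pi_j)\le(1+\varepsilon)(L-\Lambda)+\log(6/\varepsilon^3)$, and (8) follows.

Let $z=(\log(K/\delta)-\Lambda)_+$. Then $\log(K/\delta)+(1+\varepsilon)(L-\Lambda)\le z+(1+\varepsilon)L$. Combining (7) and (8) gives
$$\sum_{s\le t}(\tilde\ell_{s,i}-\ell_{s,i})\le(1+\varepsilon)H_tz+5\varepsilon G+\frac C\varepsilon(H_t+KL_t).$$
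Here $H_t\le K+\sqrt{\kappa t/(2\Lambda)}$ and $G=\sqrt{LV/8}\le KL_t+\sqrt{(K-1)tL_t}$. Add the bound of Lemma 2 with parameter $\delta/3$, and use (5). This proves the claim with $1+9\varepsilon$ in place of $1+\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$

## 4 Matching lower bounds

A *Bernoulli environment* draws all losses independently from Bernoulli distributions whose means are fixed in advance. The *transcript* is the sequence $(I_t,\ell_{t,I_t})_t$.

### 4.1 The attainable constants

The first lemma measures how much exploration a tail bound forces. It refines the change-of-measure argument of [4, Theorem 2]. The new ingredient is a sequence of rapidly growing gaps. These make the learner pay separately for each horizon at which its guarantee holds.

**Lemma 4.** *Fix integers $1\le m<K$ and $J\ge1$, and numbers $A,B>0$ and $\varepsilon\in(0,1)$. Let $T\to\infty$ through multiples of $J$, and put $t_j=jT/J$. Suppose that a learner, which may depend on $T$, satisfies*
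$$\mathbb P\big[R_{t_j}>\sqrt{t_j}\,(A+B\log(1/\delta))\big]\le\delta$$
*for all $j\in[J]$, $\delta\in(0,1)$ and all environments.*

*Consider the Bernoulli environment in which arms $1,\dots,m$ have mean $1/2$, and the other arms have mean $1/2+T^{-1/(j+2)}$ during the block $(t_{j-1},t_j]$. For large $T$, with probability at least $0.98$,*
$$\sum_{t=1}^T\ell_{t,I_t}\ge\frac T2+(1-\varepsilon)\frac{(K-m)\sigma_J\sqrt T}{8B}-5\sqrt T,\qquad\text{where }\ \sigma_J=\sum_{j=1}^J\frac1{\sqrt{jJ}}.$$

Note that $\sigma_1=1$, while $\sigma_J\to2$ as $J\to\infty$.

The second lemma hides a good arm among arms that look alike. The idea of planting many good arms and switching them off adaptively appears in [3]. Our construction also compensates with the other arms, so that the law of the transcript is exactly preserved. This lets us add the two sources of regret.

**Lemma 5.** *For every $\varepsilon\in(0,1/10]$ there are $m_0$ and $\tau>0$ with the following property. Take a Bernoulli environment in which a set $\mathcal G$ of $m\ge m_0$ arms has a common, constant mean $\nu$ with $|\nu-1/2|\le\tau$. Let $y\ge\log m$, $f\in(0,1]$ and $D\in(0,\tau]$ satisfy*
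$$2D^2fT/m\le(1-\varepsilon)^2y.$$
*Then there is an adaptive environment that gives every learner the same transcript law as the Bernoulli environment. In it, every transcript event $E$ on which $\mathcal G$ is played at most $fT$ times satisfies*
$$\mathbb P\Big[E,\ \min_{i\in\mathcal G}\sum_{t\le T}\ell_{t,i}\le\nu T-(1-\varepsilon)DT+\frac{\sqrt T}\varepsilon\Big]\ge(\mathbb P[E]-\varepsilon^2)\min\Big\{1-\varepsilon,\frac{me^{-y}}{\varepsilon^3}\Big\}.$$

We can now prove the main result.

**Theorem 3.** *A pair $(\alpha,\beta)$ is attainable with a known horizon if and only if $\alpha\ge F(\beta)$. It is attainable by an anytime learner if and only if $\alpha\ge F(\beta/2)$.*

*Proof.* The minimum defining $F(\beta)$ is reached at $b=\min\{\beta,1/\sqrt8\}$.

*Sufficiency.* Fix $b\le1/\sqrt8$. Theorem 1 with $\lambda=b^{-1}\sqrt{\log K/(KT)}$ attains $(b+1/(8b),\,b)$.

For an anytime learner, use Theorem 2(a) with $\Lambda=\log K$ and $\kappa=\theta K$, where $\theta=8b^2$. As $K\to\infty$,
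$$\frac\rho{\sqrt2}\to\frac{1+\theta}{\sqrt{8\theta}}=b+\frac1{8b},\qquad\text{while}\qquad\sqrt{\frac\theta2}=2b.$$
So $(b+1/(8b),\,2b)$ is attained. In both cases the remaining terms are absorbed, uniformly in $\delta$, once $K$ and $T/(K\log K)$ are large.

*Necessity.* Let $(\alpha,\beta)$ be attainable, and fix $\theta\in(0,1)$ and $\varepsilon\le1/10$. For large $K$, set
$$m=\lfloor\theta K\rfloor,\qquad A=(\alpha+\varepsilon)\sqrt{K\log K},\qquad B=(\beta+\varepsilon)\sqrt{K/\log K}.$$
Lemma 4 applies with $J=1$ if the horizon is known, and with any $J$ if the learner is anytime. Let $E$ be the transcript event in its conclusion. Apply Lemma 5 to the same environment, with
$$\mathcal G=[m],\qquad f=1,\qquad y=\log m,\qquad D=(1-\varepsilon)\sqrt{m\log m/(2T)}.$$
For large $T$, with probability greater than $1/2$,
$$\frac{R_T}{\sqrt T}\ge(1-\varepsilon)^2\left[\frac{(K-m)\sigma_J}{8B}+\sqrt{\frac{m\log m}2}\right]-5-\frac1\varepsilon.$$
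By the guarantee at $\delta=1/2$, the right side is at most $A+B\log2$. Divide by $\sqrt{K\log K}$, let $K\to\infty$, and then let $\varepsilon\to0$. We obtain
$$\alpha\ge\frac{(1-\theta)\sigma_J}{8\beta}+\sqrt{\frac\theta2}.$$
Letting $\sqrt\theta$ tend to $\min\{1,\sqrt8\beta/\sigma_J\}$ gives $\alpha\ge F(\beta/\sigma_J)$. Take $J=1$ for a known horizon, and let $J\to\infty$ for an anytime learner. $\square$

### 4.2 Arbitrary tail bounds

The form (1) could conceivably be too restrictive, since a bound that is curved in $\log(1/\delta)$ might beat every linear one somewhere. With a known horizon, this does not happen.

**Theorem 4.** *For every $\varepsilon>0$ there are $K_0$ and $\bar\delta>0$ such that the following holds for $K\ge K_0$, $0<\underline\delta\le\bar\delta$ and $T\ge T_0(\varepsilon,K,\underline\delta)$. Suppose that a learner and a real function $r$ satisfy $\mathbb P[R_T>r(\delta)]\le\delta$ for all environments and all $\delta\in[\underline\delta,\bar\delta]$. Then there is a single $\lambda>0$ such that*
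$$r(\delta)\ge(1-\varepsilon)\Big(\frac{\lambda KT}8+\frac{\log(K/\delta)}\lambda\Big)\qquad\text{for all }\delta\in[\underline\delta,\bar\delta].$$

The expression in parentheses is the leading part of Theorem 1. The proof is in the Appendix.

### 4.3 Almost-sure regret

Our last result holds for each fixed number of arms. Its proof is also in the Appendix.

**Theorem 5.** *Let $K\ge2$. In every environment, Balanced INF with $\omega=1$ and $\kappa=K$ satisfies*
$$\limsup_{t\to\infty}\frac{R_t}{\sqrt{t\log\log t}}\le\sqrt{\frac{K-1}2}\qquad\text{almost surely}.$$
*Conversely, there is a random sequence of binary losses, drawn before play, on which every learner satisfies the reverse inequality almost surely.*

## 5 Discussion

The factor of two in Theorem 3 has a simple origin. A tail term $B\sqrt t\log(1/\delta)$ at time $t$ requires spending about $1/(8B\sqrt t)$ per round on each poor arm. A learner that knows $T$ can spend at the final rate throughout. In the environment of Lemma 4, an anytime learner must spend at the current rate, and $\sum_{t\le T}t^{-1/2}\approx2\sqrt T$.

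Theorems 3 and 4 are asymptotic in $K$. Our upper bounds hold for all $K$ and $T$, but we have not optimized their lower-order constants. We do not claim a numerical advantage over Exp3-IX on small problems. Two questions remain open here: the exact trade-off for a fixed $K$, and an analogue of Theorem 4 for anytime learners.

## A The proof of Lemma 1

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. Fix a round and an arm, and drop their indices. It suffices to prove that, for $0\le\mu\le\lambda$,
$$\log\mathbb E\big[e^{\mu(\tilde\ell-\ell)}\,\big|\,\mathcal F_{t-1}\big]\le-\frac{\mu(\lambda-\mu)w}8.\tag{9}$$
Indeed, the process $\exp\big(\mu\sum_s[\tilde\ell_s-\ell_s+(\lambda_s-\mu)w_s/8]\big)$, stopped just before the first round with $\lambda_s<\mu$, is then a supermartingale.

For an inactive arm, (9) follows from $\tilde\ell-\ell\le-1/8$ and $\lambda w\le1$. For an active arm, $h\le10$ and
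$$\tilde\ell-\ell=(\ell-c)(\mathbb I/p-1)-\lambda q/(8p).$$
The log-moment generating function of $\mathbb I/p-1$ is $\psi(y)=\log(q+pe^{y/p})-y$. By convexity, it is enough to bound $\phi(\mu)=\psi(\mu z)$ for $z\in\{1-c,-c\}$. These two values are given by
$$zh=\pm h/2+S(ph)-S(qh).$$

Apply the identity $\sinh b+e^{\pm(a+b)}\sinh a=e^{\pm a}\sinh(a+b)$ with $a=ph/2$ and $b=qh/2$. It gives
$$q+pe^{zh}=q\,\frac{\sinh b+e^{\pm(a+b)}\sinh a}{\sinh b}=e^{\pm ph/2+S(h)-S(qh)}.$$
Thus, for both values of $z$,
$$\phi(\lambda)=p\,[S(h)-S(ph)]+q\,[S(h)-S(qh)]\le\frac{(1-p^3-q^3)h^2}{24}=\frac{\lambda^2q}{8p}.$$
Here we used $S'(x)\le x/12$ and $1-p^3-q^3=3pq$.

By (2), $(1-h/12)/2\le|z|\le1$. Choose $C_0\ge1$ so that $e^h(1-h/12)^{-2}\le1+C_0h$ on $[0,10]$. Since
$$\psi''(y)=\frac qp\,\frac{e^{y/p}}{(q+pe^{y/p})^2}\ge\frac qp\,e^{-|y|/p},$$
we have $\phi''\ge q/(4p(1+C_0h))=w/4$ on $[0,\lambda]$. As $\phi(0)=0$, strong convexity gives
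$$\phi(\mu)\le\frac\mu\lambda\phi(\lambda)-\frac{\mu(\lambda-\mu)w}8\le\frac{\mu\lambda q}{8p}-\frac{\mu(\lambda-\mu)w}8.$$
This proves (9). $\square$

## B Further proofs

### B.1 The proof of Lemma 2

*Regret on the estimates.* This step follows the standard analysis of INF. Let $\Phi_s$ be the objective minimized by $p_s$. The minimizer has positive coordinates, so on the simplex
$$\Phi_s(x)=\Phi_s(p_s)+\frac1{\eta_s}\sum_i\frac{(\sqrt{x_i}-\sqrt{p_{s,i}})^2}{\sqrt{p_{s,i}}}.$$
Let $\chi_{s,i}$ indicate that $i$ is active. By (2) and (3), $|\tilde\ell_{s,i}|\le\chi_{s,i}\mathbb I_{s,i}/p_{s,i}+5/4$. Since $\lambda_{s,i}\ge1/(s+K)$, the numbers $z_i=\eta_s\sqrt{p_{s,i}}\,\tilde\ell_{s,i}$ satisfy $|z_i|\le(\sqrt{10}+5/4)/9<1/2$. Minimizing separately over each $x_i\ge0$ gives, for every $x$ in the simplex,
$$\Phi_s(x)+\langle x,\tilde\ell_s\rangle\ge\Phi_s(p_s)+\langle p_s,\tilde\ell_s\rangle-\eta_s\sum_i\frac{p_{s,i}^{3/2}\tilde\ell_{s,i}^2}{1+z_i}.$$

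We have $0\le\Psi\le2\sqrt K$ on the simplex, so the left side is at most $\Phi_{s+1}(x)$. Also $\Phi_1(p_1)=0$. Take $x=p_{s+1}$ for $s<t$, take the $i$th unit vector for $s=t$, and sum. With $Y_s=\eta_s\chi_{s,I_s}p_{s,I_s}^{-1/2}$, we get
$$\sum_{s\le t}\big(\langle p_s,\tilde\ell_s\rangle-\tilde\ell_{s,i}\big)\le\frac{2\sqrt K}{\eta_t}+\sum_{s\le t}\Big(4Y_s+\frac{25}4\eta_s\Big).$$

Now $Y_s\in[0,1]$ and $\mathbb E[Y_s\mid\mathcal F_{s-1}]\le\eta_s\sqrt K$. Use $e^y\le1+2y$ on $[0,1]$ and Ville's inequality. With probability at least $1-\delta$, we have $\sum_{s\le t}Y_s\le2\sqrt K\sum_{s\le t}\eta_s+\log(1/\delta)$ for all $t$. Since $\sum_{s\le t}\eta_s\le2\sqrt t/9$, on this event
$$\sum_{s\le t}\big(\langle p_s,\tilde\ell_s\rangle-\tilde\ell_{s,i}\big)\le21\sqrt{K(t+K)}+4\log(1/\delta).\tag{10}$$

*The cost of the bias.* Drop the round index. An active arm satisfies
$$\mathbb I_i\ell_i-p_i\tilde\ell_i=c_i(\mathbb I_i-p_i)+\lambda_iq_i/8.$$
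An inactive arm has $p_i<\lambda_i/10$ and $q_i>9/10$, so
$$\mathbb I_i\ell_i-p_i\tilde\ell_i\le\ell_i(\mathbb I_i-p_i)+9p_i/8\le\ell_i(\mathbb I_i-p_i)+\lambda_iq_i/8.$$
Put $a_i=c_i-1/2$ for active arms and $a_i=\ell_i-1/2$ for the others. Since $\sum_i(\mathbb I_i-p_i)=0$, summing gives
$$\ell_I-\langle p,\tilde\ell\rangle\le b+\xi,\qquad\xi=a_I-\langle p,a\rangle.$$

The variable $\xi$ is conditionally centered, and $|\xi|\le1$. By (2) and the definition of activity, $p_ia_i^2\le\lambda_i/40$ for every arm. So the conditional variance of $\xi$ is
$$\frac12\sum_{i\ne j}p_ip_j(a_i-a_j)^2\le2\sum_ip_iq_ia_i^2\le b.$$
It follows that $\mathbb E[e^{\varepsilon\xi_s}\mid\mathcal F_{s-1}]\le e^{\varepsilon^2b_s}$. By Ville's inequality, with probability at least $1-\delta$, we have $\sum_{s\le t}\xi_s\le\varepsilon\sum_{s\le t}b_s+\log(1/\delta)/\varepsilon$ for all $t$. Together with (10), this proves the lemma. $\square$

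### B.2 The proof of Lemma 3

*Proof of (5).* Let $k=K-1$, $n_s=s+K$ and $M_{s,i}=k+\sum_{r\le s}q_{r,i}$. Then $\sum_iM_{s,i}=kn_s$. By (4), $V_0\ge Ku(k/K)$. Jensen's inequality therefore gives $V_{s,i}\ge n_su(M_{s,i}/n_s)$, that is,
$$\frac1{\sqrt{V_{s,i}}}\le\sqrt{\frac\kappa{M_{s,i}}}-\sqrt{\frac{\kappa-1}{n_s}}.$$
Put $x=\sqrt{t+K}-\sqrt K\le\sqrt t$. By integral comparison and Cauchy–Schwarz,
$$\sum_{s\le t}\sum_i\frac{q_{s,i}}{\sqrt{M_{s,i}}}\le2\sum_i\big(\sqrt{M_{t,i}}-\sqrt k\big)\le2\sqrt{Kk}\,x,\qquad\sum_{s\le t}\sum_i\frac{q_{s,i}}{\sqrt{n_s}}\ge k\Big(2x-\frac1{\sqrt K}\Big).$$
Hence $\sum_{s,i}q_{s,i}/\sqrt{V_{s,i}}\le2\rho\sqrt{kt}+K$. Multiplying by $\sqrt{L_t/8}$ proves (5).

*Proof of (6).* Drop the arm index. Write $u_s=u(q_s)$, $V=V_t$, $L=L(V)$ and $G=L/\lambda_t=\lambda_tV/8$. Since $\lambda(v)$ is nonincreasing and $L(v)$ is nondecreasing, every $s\le t$ satisfies
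$$\frac18\sum_{r\le s}\lambda_ru_r\le\frac18\int_{V_0}^{V_s}\lambda(v)\,dv\le\frac{2L(V_s)}{\lambda_s}.\tag{11}$$

In the other direction, $u_s\le4K$ gives $\int_{V_0}^V\lambda(v)\,dv-\sum_{s\le t}\lambda_su_s\le4K\lambda(V_0)=4$. For $V_0\le v\le V$, the bound $vL'(v)\le1$ gives
$$\sqrt{L(v)}\ge\frac{L(v)}{\sqrt L}\ge\sqrt L-\frac{\log(V/v)}{\sqrt L}.$$
Using $\int_0^Vv^{-1/2}\log(V/v)\,dv=4\sqrt V$, we obtain
$$\frac18\sum_{s\le t}\lambda_su_s\ge2G-2K\sqrt{L\Lambda}-\frac4{\lambda_t}-\frac12\ge2G-3KL-4H_t.$$
Since $\frac18\lambda_t\sum_{s\le t}u_s\le G$, it follows that
$$\frac18\sum_{s\le t}(\lambda_s-\lambda_t)u_s\ge G-3KL-4H_t.$$

It remains to replace $u_s$ by $w_s$. By (4),
$$\frac1{w_s}=\frac{p_s}{q_s}+\frac{C_0\lambda_s}{q_s}\le\frac{1+4C_0K\lambda_s}{u_s}.$$
In rounds with $4C_0K\lambda_s\le\varepsilon$, we thus have $w_s\ge(1-\varepsilon)u_s$. By (11), the replacement loses at most $2\varepsilon G$ over these rounds. The other rounds form an initial segment. Applying (11) at its last round shows that they lose at most $8C_0KL/\varepsilon$. $\square$

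### B.3 The proof of Lemma 4

Let $P$ be the law of the game in the stated environment. Put $\Delta_j=T^{-1/(j+2)}$ for $j\ge1$, and $\Delta_0=0$. Fix an arm $i>m$ and a block $j$, and let $N$ count the draws of $i$ in this block. Write
$$\Delta=\Delta_j,\qquad x=\frac{\Delta T}{JB\sqrt{t_j}},\qquad n=\frac{(1-\varepsilon)x}{8\Delta^2}.$$
Then $x=\Theta(\Delta\sqrt T)\to\infty$ and $n=o(T)$. We claim that $P[N\le n]\to0$.

Let $Q$ be the law obtained by changing the mean of arm $i$ in block $j$ to $1/2-\Delta$. Under $Q$, consider the sum over $t\le t_j$ of the mean of arm $I_t$ minus the mean of arm $i$. On $\{N\le n\}$, it is at least
$$\Delta(T/J-n)-\Delta_{j-1}T=(1-o(1))\Delta T/J.$$
The realized regret against $i$ differs from this sum by a martingale with bounded increments. Azuma's inequality and the assumed guarantee give
$$Q[N\le n]\le Q\big[R_{t_j}>(1-\varepsilon/4)\Delta T/J\big]+e^{-\Omega(x^2)}\le e^{A/B-(1-\varepsilon/4)x}+e^{-\Omega(x^2)}.$$

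Under $P$, the log-likelihood ratio $\log(dP/dQ)$ of the transcript is the sum of the first $N$ terms of an i.i.d. sequence. These terms have mean $(8+o(1))\Delta^2$ and variance $O(\Delta^2)$. By Kolmogorov's maximal inequality, all partial sums of length at most $n$ are at most $(1-\varepsilon/2)x$ with probability $1-o(1)$. Therefore
$$P[N\le n]\le o(1)+e^{(1-\varepsilon/2)x}\,Q[N\le n]\to0.$$

So, with probability tending to one, each pair $(i,j)$ contributes at least
$$\Delta n=\frac{(1-\varepsilon)\sqrt T}{8B\sqrt{jJ}}$$
to the amount by which the total mean of the played arms exceeds $T/2$. By Chebyshev's inequality, the learner's realized loss is within $5\sqrt T$ of this total mean with probability at least $0.99$. $\square$

### B.4 The proof of Lemma 5

*The environment.* Arms outside $\mathcal G$ are unchanged. Secretly *mark* each arm of $\mathcal G$, independently, with probability $\pi_0=\varepsilon/20$. For each $i\in\mathcal G$, maintain a number $\pi_i$ that starts at $\pi_0$.

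While $\pi_i\le1/2$, draw a fresh Bernoulli loss for arm $i$ in each round, with mean
$$\nu-D\quad\text{if $i$ is marked},\qquad\nu+\frac{D\pi_i}{1-\pi_i}\quad\text{otherwise}.$$
Whenever the learner observes such a loss, multiply $\pi_i$ by the likelihood ratio of $\mathrm{Ber}(\nu-D)$ to $\mathrm{Ber}(\nu)$ at the observed value. Once $\pi_i>1/2$, freeze $\pi_i$ and give the arm mean $\nu$ forever.

We claim that, given the transcript so far, the marks are independent and $i$ is marked with probability $\pi_i$. Suppose that this holds before a round. An unfrozen arm of $\mathcal G$ then has conditional mean $\pi_i(\nu-D)+(1-\pi_i)\nu+D\pi_i=\nu$, and Bayes' rule gives exactly the stated update. Other arms carry no information about the marks. This proves the claim by induction, and it also shows that the transcript law is unchanged.

*Candidates.* We may therefore generate the transcript from independent i.i.d. $\mathrm{Ber}(\nu)$ sequences $X_{i,1},X_{i,2},\dots$, which give the successive observations of the arms $i\in\mathcal G$. Let $Z_{i,r}$ be the product of the first $r$ likelihood ratios, and let $n=(1+\varepsilon)fT/m$. Call $i$ *typical* if, for all $r\le n$,
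$$\pi_0Z_{i,r}\le\frac12,\qquad\log Z_{i,r}\ge-\Big(1-\frac\varepsilon2\Big)y,\qquad\sum_{l\le r}(X_{i,l}-\nu)\le\sqrt T.\tag{12}$$

We bound the probability that each condition fails.

- By Ville's inequality, the first fails with probability at most $\varepsilon/10$.
- The increments of $\log Z_{i,r}$ have mean $-2D^2(1+O(\tau))$ and variance $4D^2(1+O(\tau))$. For small $\tau$, their total mean over $\lfloor n\rfloor$ steps is at least $-(1-\varepsilon)y$, and their total variance is at most $2y$. By Kolmogorov's inequality, the second condition fails with probability at most $8/(\varepsilon^2y)$.
- By the same inequality, the third fails with probability at most $n/(4T)\le1/m$.

For large $m_0$, each arm is thus atypical with probability at most $\varepsilon/8$, independently of the others. By Chebyshev's inequality, at most $\varepsilon m/4$ arms are atypical with probability at least $1-\varepsilon^2$.

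Call $i\in\mathcal G$ a *candidate* if it is played $N_i\le n$ times and (12) holds for all $r\le N_i$. This is determined by the transcript. On $E$, at least $m-m/(1+\varepsilon)\ge\varepsilon m/2$ arms of $\mathcal G$ have $N_i\le n$. So with probability at least $\mathbb P[E]-\varepsilon^2$, the event $E$ occurs and there are at least $\varepsilon m/4$ candidates.

*A marked candidate.* Condition on such a transcript. Candidates were never frozen. They are marked independently, each with probability at least $\pi_0e^{-(1-\varepsilon/2)y}$. Hence some candidate is marked with probability at least $1-\exp(-Wme^{-y})$, where $W=\varepsilon\pi_0m^{\varepsilon/2}/4$.

Condition also on the marks, and take the first marked candidate $i$. Unobserved losses never influence the game, so its $T-N_i$ unobserved losses are i.i.d. $\mathrm{Ber}(\nu-D)$. By (12) and Chebyshev's inequality, with probability at least $1-\varepsilon/4$ its total loss is at most
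$$\nu T-D(T-N_i)+\sqrt T+\sqrt{T/\varepsilon}\le\nu T-(1-\varepsilon)DT+\sqrt T/\varepsilon.$$
Here we used $N_i\le2T/m\le\varepsilon T$.

Finally, the function $x\mapsto(1-\varepsilon/4)(1-e^{-Wx})$ is increasing, concave and zero at $0$. For large $m_0$, it is at least $1-\varepsilon$ at $x=(1-\varepsilon)\varepsilon^3$. It therefore dominates $\min\{1-\varepsilon,x/\varepsilon^3\}$ for all $x\ge0$. Taking $x=me^{-y}$ completes the proof. $\square$

### B.5 The proof of Theorem 4

We prove the bound with $1-13\varepsilon$ in place of $1-\varepsilon$. We may assume that $1/\varepsilon\ge20$ is an integer. Set $\bar\delta=\varepsilon^2$. For each $\delta$, let $\Gamma_\delta$ be the set of $\lambda>0$ for which the bound holds at $\delta$. By convexity in $\lambda$, it is a compact interval, possibly empty.

**Claim.** Let $\delta_1,\delta_2\in[\underline\delta,\bar\delta]$, and let $f_1,f_2>0$ have sum one. Put $y_j=\log(K/\delta_j)$, $y_*=f_1y_1+f_2y_2$ and $\lambda=\sqrt{8y_*/(KT)}$. Then $\lambda\in\Gamma_{\delta_1}\cup\Gamma_{\delta_2}$.

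The claim implies the theorem. The case $\delta_1=\delta_2$ shows that $\Gamma_\delta$ contains $\lambda_\delta=\sqrt{8\log(K/\delta)/(KT)}$. In general, the closed sets $\Gamma_{\delta_1}$ and $\Gamma_{\delta_2}$ cover the segment from $\lambda_{\delta_1}$ to $\lambda_{\delta_2}$, and each contains an endpoint. So they intersect. Pairwise intersecting compact intervals have a common point.

*Proof of the claim.* For large $K$, we can partition the arms into two groups $\mathcal G_1,\mathcal G_2$ of sizes
$$m_j\ge\big(\varepsilon+(1-3\varepsilon)f_jy_j/y_*\big)K.$$
Consider the Bernoulli environment in which group $j$ has mean $\nu_j=1/2+y_j/(\lambda T)$. Let $x_jf_jT$ be the number of rounds spent on group $j$. Since $x_1f_1+x_2f_2=1$, one of $x_1,x_2$ is at most one. Hence there are deterministic $j$ and $x\in\{\varepsilon,2\varepsilon,\dots,1\}$ such that $x-\varepsilon\le x_j\le x$ with probability at least $\varepsilon/2$. On this event,
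$$x_1f_1y_1+x_2f_2y_2=y_*+(1-x_j)f_j(y_{3-j}-y_j)\ge y_*-(1-x+\varepsilon)y_j.$$
By Chebyshev's inequality, there is thus a transcript event $E$ of probability at least $\varepsilon/2-\varepsilon^2$ on which $x_j\le x$ and
$$\sum_{t\le T}\ell_{t,I_t}\ge\frac T2+\frac{y_*-(1-x+\varepsilon)y_j}\lambda-\frac{\sqrt T}\varepsilon.$$

Apply Lemma 5 to $\mathcal G_j$ with
$$f=xf_j,\qquad y=y_j,\qquad D=(1-3\varepsilon)(3-x)\frac{y_j}{\lambda T}.$$
Since $x(3-x)^2\le4$, we have $2D^2fT/m_j\le(1-3\varepsilon)y_j\le(1-\varepsilon)^2y_j$. Both $D$ and $\nu_j-1/2$ are at most $3\log(K/\underline\delta)\sqrt{K/T}$, which is at most $\tau$ for $T\ge T_0$. Also $m_je^{-y_j}\ge\varepsilon\delta_j$. The event in Lemma 5 therefore has probability at least
$$(\varepsilon/2-2\varepsilon^2)\min\{1-\varepsilon,\ \delta_j/\varepsilon^2\}>\delta_j.$$
On that event,
$$R_T\ge\frac{y_*-(2-x+\varepsilon)y_j+(1-4\varepsilon)(3-x)y_j}\lambda-\frac{2\sqrt T}\varepsilon\ge\frac{y_*+(1-13\varepsilon)y_j}\lambda-\frac{2\sqrt T}\varepsilon.$$
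Here $y_*/\lambda=\lambda KT/8\ge\sqrt{KT/8}$. For large $K$, the right side is thus at least $(1-13\varepsilon)(\lambda KT/8+y_j/\lambda)$. So $r(\delta_j)$ is at least this value, that is, $\lambda\in\Gamma_{\delta_j}$. $\square$

### B.6 The proof of Theorem 5

For the upper bound, divide the inequality of Theorem 2(b) by $\sqrt{t\log\log t}$. Let $t\to\infty$, and then let $\varepsilon,\delta\to0$.

For the lower bound, let $k=K-1$. Constants in $O(\cdot)$ may now depend on $K$. Divide time into blocks of lengths $T_n=n!$, and let $t_n$ be the end of block $n$. For large $n$, set
$$y_n=\log n-(\log n)^{2/3},\qquad d_n=\sqrt{y_n/(2kT_n)}.$$
Set $d_n=0$ for the finitely many other $n$. For each block, choose an independent uniform arm $i_n$. Given these arms, all losses are independent Bernoulli variables. In block $n$, arm $i_n$ has mean $1/2-kd_n$ and the others have mean $1/2$.

*One block.* Condition on everything before block $n$, and drop the index $n$ from $T$, $d$ and $y$. Let $Q_i$ be the law of $(I_t,\ell_{t,I_t},\ell_{t,i})_t$ within the block, given $i_n=i$.

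Define an auxiliary law $P_i$ with the same learner. Under $P_i$, every observed loss is a fair coin. When $I_t\ne i$, the unobserved loss $\ell_{t,i}$ is an independent $\mathrm{Ber}(1/2-Kd)$ variable. The transcript has the same law under every $P_i$. Hence there is an arm $i$ whose number of draws $N$ satisfies $P_i[N\le T/K]\ge1/K$.

Under $P_i$, the regret against $i$ within the block is $Kd(T-N)$ plus a martingale of variance at most $T$. Similarly, $\log(dP_i/dQ_i)$ is
$$2d^2(k^2N+T-N)+O(Td^3)$$
plus a martingale of variance $O(y)$. Here $Td^3\to0$. When $N\le T/K$,
$$Kd(T-N)\ge kdT=\sqrt{kTy/2},\qquad2d^2(k^2N+T-N)\le2kd^2T=y.$$
By Chebyshev's inequality, there is a constant $c_K$ with the following property. With $P_i$-probability at least $1/(2K)$, the block regret against $i$ is at least $\sqrt{kTy/2}-c_K\sqrt T$, and also $\log(dP_i/dQ_i)\le y+c_K\sqrt y$.

Let $E_n$ be the event that the block regret against $i_n$ is at least $\sqrt{kT_ny_n/2}-c_K\sqrt{T_n}$. Change measure and use $\mathbb P[i_n=i]=1/K$. For all large $n$, uniformly in the past,
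$$\mathbb P[E_n\mid\text{past}]\ge\frac{e^{-y_n-c_K\sqrt{y_n}}}{2K^2}\ge\frac1n.$$
These conditional probabilities have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_n$ occur almost surely.

*Earlier blocks.* Consider the regret against any one arm at time $t_{n-1}\le2(n-1)!$. Differences of means contribute at most $\sum_{r<n}kd_rT_r=O(\sqrt{T_{n-1}\log n})$ in absolute value. By Azuma's inequality and the Borel–Cantelli lemma, the martingale part is almost surely $O(\sqrt{T_{n-1}\log n})$ as well, for all arms. Both terms are $o(\sqrt{T_n})$.

Thus $R_{t_n}\ge(1-o(1))\sqrt{kT_n\log n/2}$ along infinitely many $n$. Since $t_n\sim T_n$ and $\log\log t_n\sim\log n$, the theorem follows. $\square$
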